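\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\gn}[1]{|\!|\!|#1|\!|\!|_{\bb}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Least-Squares Neural Network (LSNN) Method:\\
A Short Proof of the Error Estimate\\ for a Discontinuity Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Choi, and Liu [arXiv:2301.06156] bounded the error of the least-squares
ReLU neural network (LSNN) method for a linear advection-reaction equation whose
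solution has a constant jump across an interface of streamlines. Their proof
encloses the interface in a polyhedral layer. It then calls on the theorem that
every continuous piecewise linear function on $\R^d$ is a ReLU network of depth
$\lceil\log_2(d+1)\rceil+1$.

This paper gives a short, self-contained proof in which a truncated Fourier
series takes the place of the representation theorem. Under the same hypotheses,
the estimate follows for every depth $L\ge2$. For a Lipschitz velocity field the
polyhedral layer can be dropped as well, together with the assumptions made
about it, in favor of a truncated distance function. An example shows that
continuity of the velocity field alone is not enough.
\end{abstract}

\section{Introduction}
Throughout, $\Omega\subset\R^d$ ($d\ge2$) is a bounded Lipschitz domain with
outward unit normal $\bm n$, and $\bb\in C^0(\bar\Omega)^d$ is a velocity field.
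The problem of interest is the linear advection-reaction equation
\begin{equation}\label{pde}
u_\bb+\gamma u=f\quad\text{in }\Omega,\qquad
u=g\quad\text{on }\Gamma_-=\{x\in\partial\Omega:\bb\cdot\bm n<0\}.
\end{equation}
Here $u_\bb$ is the derivative of $u$ along $\bb$, and the data are
$\gamma\in C^0(\bar\Omega)$, $f\in L^2(\Omega)$, and $g\in L^2(\Gamma_-)$. A jump
in $g$ travels along the streamlines of $\bb$ and produces an interface $I$
across which $u$ is discontinuous.

The LSNN method of Cai, Chen, and Liu \cite{CCL21} minimizes a least-squares
functional for \eqref{pde} over ReLU neural network (NN) functions. Cai, Choi,
and Liu \cite[Theorem~4.4]{CCL} analyzed it for curved interfaces with a constant
jump. They write $u=\hat u+\chi$ with $\hat u$ continuous and $\chi$ a step
function. For large networks of depth at least $\lceil\log_2(d+1)\rceil+1$, they
bound the error by $O(\sqrt\varepsilon)$ plus a multiple of the best
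approximation error of $\hat u$.

Their proof has two parts. First, $\chi$ is replaced by a continuous piecewise
linear (CPWL) function $p$ that varies only in a polyhedral layer of width
$\varepsilon$. Second, $p$ is represented exactly as a network by the theorem of
Arora et al.\ \cite{Arora}, which rests on the lattice and hinging-hyperplane
representations of CPWL functions \cite{Tarela,WangSun}. The second part is the
deep one, and it is the source of the depth requirement. Later work treats
non-constant jumps \cite{CCLjump} and constructs three-layer approximations of
step functions, again from a polyhedral approximation of the interface
\cite{CCLpc}. It is now known that three layers represent every CPWL function
\cite{Brunck,Zimmermann}. This lowers the depth in \cite{CCL} to three, at the
price of a harder representation theorem.

The present paper makes two simplifications. The first is that exact
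representation is unnecessary. The theorem fixes $\varepsilon$ before the number
of neurons, so it is enough to approximate the fixed Lipschitz function $p$ in
$H^1(\Omega)$. One hidden layer does this, by an argument of a few lines
(Lemma~\ref{density}). As a result, both estimates of \cite[Theorem~4.4]{CCL}
hold, under the hypotheses used there, for every depth $L\ge2$
(Theorem~\ref{main}).

The second is that $p$ no longer has to be piecewise linear. In \cite{CCL}, the
polyhedral layer is assumed to be aligned with $\bb$ to within $\varepsilon$. For
Lipschitz $\bb$ we define $p$ by a single distance formula and prove the
alignment (Lemma~\ref{distance}). No hyperplanes have to be fitted together, and
$I$ need not be smooth.

The tools are classical. Lemma~\ref{density} is a form of universal approximation
with derivatives, which is due to Hornik, Stinchcombe, and White \cite{HSW}, and
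the use of Fourier series to build shallow networks goes back to \cite{GW}. Pryer
and Rekatsinas \cite{PR} use \cite{HSW} to approximate in a transport graph norm
by tanh networks. For Lipschitz $\bb$, one could combine \cite{HSW} with the
density of smooth functions in the graph space \cite{Friedrichs,Jensen}, which
depends on Friedrichs' commutator lemma. We use instead the nearest-point
argument of Bony and Brezis for flow-invariant sets \cite{Bony,Brezis}, and we
handle $\partial\Omega$ by an inward shift, as Ern and Guermond \cite{EG} do for
mollifiers. The splitting of $u$ and the thin transition layer come from
\cite{CCL21,CCL}. Everything we borrow from the works in this paragraph is proved
below.

Section~\ref{s:nn} contains the facts about networks, and Section~\ref{s:ls}
recalls the method. The error estimates are proved in Section~\ref{s:err}.
Section~\ref{s:ex} gives examples, including one in which $\bb$ is merely
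continuous and the conclusion fails.

\section{ReLU NN functions}\label{s:nn}
Let $\sigma(t)=\max\{0,t\}$, applied to vectors componentwise. A ReLU NN function
of depth $L\ge2$ has the form
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1,
\]
where the maps $A_l:\R^{n_{l-1}}\to\R^{n_l}$ are affine, $n_0=d$, and $n_L=1$. As
in \cite{CCL}, $\cM(L,n)$ is the set of such functions with
$n_1+\dots+n_{L-1}=n$ hidden neurons, and $\cM(L)=\bigcup_n\cM(L,n)$.

\begin{proposition}\label{rules}
$\cM(L,n)+\cM(L,m)\subset\cM(L,n+m)$ and $\cM(L,n)\subset\cM(L+1,n+2)$.
\end{proposition}

\begin{proof}
For the first inclusion, run the two networks side by side and add their outputs.
For the second, write $v=\sigma(v)-\sigma(-v)$.
\end{proof}

\begin{lemma}\label{density}
Every Lipschitz function $p:\R^d\to\R$ lies in the closure $X$ of $\cM(2)$ in
$H^1(\Omega)$.
\end{lemma}

\begin{proof}
The set $X$ is a closed linear space containing the constants. On a bounded
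interval, the piecewise linear interpolants of $\cos t$ with nodes $t_j$ have the
form $a+\sum_j c_j\sigma(t-t_j)$, and they converge to $\cos t$ in $W^{1,\infty}$
as the mesh is refined. Substituting $t=k\cdot x+b$ shows that
$\cos(k\cdot x+b)\in X$ for all $k\ne0$ and $b\in\R$. Thus $X$ contains all
trigonometric polynomials.

Multiply $p$ by a smooth cutoff that equals $1$ on $\Omega$ and has compact
support in an open cube $Q$. By Parseval's identity, applied to the product and
to its gradient, the Fourier series of the product converges to it in $H^1(Q)$.
Hence $p\in X$.
\end{proof}

\section{The LSNN method}\label{s:ls}
Write $\|\cdot\|$ for the $L^2(\Omega)$ norm. The solution space and its norm are
\[
V_\bb=\{v\in L^2(\Omega):v_\bb\in L^2(\Omega)\},\qquad
\gn{v}^2=\|v\|^2+\|v_\bb\|^2 .
\]
Since $\bb$ is bounded, convergence in $H^1(\Omega)$ implies convergence in
$V_\bb$. With $\mathbf f=(f,g)$, the least-squares functional is
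\[
\cL(v;\mathbf f)=\|v_\bb+\gamma v-f\|^2
+\int_{\Gamma_-}|\bb\cdot\bm n|\,(v-g)^2\,ds .
\]
As in \cite{CCL}, the least-squares problem is taken to be well posed, in the
sense that there are constants $\alpha,M>0$ with
\begin{equation}\label{equiv}
\alpha\gn{v}^2\le\cL(v;\mathbf 0)\le M\gn{v}^2\qquad\text{for all }v\in V_\bb .
\end{equation}
In \cite{CCL} this is quoted from \cite{BG,DMMO} for the cases $\gamma=0$ and
$\gamma-\frac12\nabla\cdot\bb\ge\gamma_0>0$.

The solution $u$ of \eqref{pde} is the minimizer of $\cL(\cdot\,;\mathbf f)$ over
$V_\bb$. An LSNN approximation $u_N$ is a minimizer over $\cM(L,n)$. Because
$\cL(v;\mathbf f)=\cL(u-v;\mathbf 0)$, every $v\in\cM(L,n)$ satisfies
\begin{equation}\label{cea}
\alpha\gn{u-u_N}^2\le\cL(u_N;\mathbf f)\le\cL(v;\mathbf f)\le M\gn{u-v}^2 .
\end{equation}
This is the usual C\'ea argument, as in \cite{CCL21}.

\section{Error estimates}\label{s:err}
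The setting is that of \cite[Section~4]{CCL}. The domain is the union of two
nonempty, relatively closed sets $\Omega_1$ and $\Omega_2$. The interface
$I=\Omega_1\cap\Omega_2$ has finite $(d-1)$-dimensional measure $|I|$, and hence
zero volume. It is a union of streamlines: through each $y\in I$ passes a curve
$y(t)\in I$, defined for $t$ near $0$, with $y(0)=y$ and $y'(0)=\bb(y)$. The
solution has a constant jump, so that
\[
u=\hat u+\chi,\qquad \hat u\in C(\Omega),\qquad
\chi=\alpha_i\ \text{ on }\Omega_i\setminus I,\qquad \chi_\bb=0 .
\]
Put $J=|\alpha_1-\alpha_2|>0$ and fix $\varepsilon>0$.

We call a Lipschitz function $p:\R^d\to\R$ a \emph{transition function} with
constants $A$ and $K$ if there is a set $S\subset\Omega$ such that
\begin{equation}\label{trans}
\vol(S)\le A\varepsilon,\qquad\text{and}\qquad
|\chi-p|\le J\,\mathbf 1_S,\quad |p_\bb|\le KJ\,\mathbf 1_S
\quad\text{a.e.\ in }\Omega .
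\end{equation}
Either of the following hypotheses provides one. Let $r(t)=\sigma(t)-\sigma(t-1)$.

\begin{itemize}
\item[(H1)] \emph{The polyhedral layer of \cite{CCL}.} Hyperplanes cut $\Omega$
into finitely many pieces $\Upsilon_i$, and there are unit vectors $\xi_i$,
numbers $b_i$, and a CPWL function $p$ with
\[
p(x)=\alpha_1+(\alpha_2-\alpha_1)\,r\big((\xi_i\cdot x-b_i)/\varepsilon\big)
\qquad\text{on }\Upsilon_i .
\]
The layer $S=\bigcup_i\{x\in\Upsilon_i:0<\xi_i\cdot x-b_i<\varepsilon\}$ encloses
the interface, so that $p=\chi$ a.e.\ in $\Omega\setminus S$. Its volume is at
most $|I|\varepsilon$, and $|\bb\cdot\xi_i|\le\varepsilon$ on $S\cap\Upsilon_i$.

\item[(H2)] \emph{A Lipschitz condition at the interface.} There is a constant
$\Lambda$ such that $|\bb(x)-\bb(y)|\le\Lambda|x-y|$ for all $x\in\Omega$ and
$y\in I$.
\end{itemize}

Hypothesis (H1) collects the assumptions under which \cite[Theorem~4.4]{CCL} is
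proved. The last two appear inside the proof of Lemma~4.3 of that paper, where
the normal component $(\bb\cdot\xi_i)\xi_i$ is written $\bb-\bb_i$.

\begin{lemma}\label{poly}
Under \textup{(H1)}, $p$ is a transition function with $A=|I|$ and $K=1$.
\end{lemma}

\begin{proof}
On $\Omega$ the values of $p$ lie between $\alpha_1$ and $\alpha_2$. Almost
everywhere, $p_\bb=0$ outside $S$, and
$|p_\bb|=J|\bb\cdot\xi_i|/\varepsilon\le J$ on $S\cap\Upsilon_i$.
\end{proof}

The next lemma serves only to replace (H1) by (H2). A reader who wants just the
theorem of \cite{CCL} may go directly to Theorem~\ref{main}.

\begin{lemma}\label{distance}
Under \textup{(H2)}, for every $\varepsilon>0$ there is a transition function
with $A=1$ and with $K$ independent of $\varepsilon$. It has the form
\begin{equation}\label{pdef}
p(x)=\alpha_1+(\alpha_2-\alpha_1)\,r\big(\phi(x)/h\big),\qquad
\phi(x)=\dist\big(x+hw(x),\,\Omega_1\big),
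\end{equation}
where $h>0$ is small and $w$ is a smooth vector field depending only on $\Omega$.
\end{lemma}

\begin{proof}
\emph{The shift.} We choose $w$ so that, for all sufficiently small $h>0$,
\begin{equation}\label{shift}
x+h\,(w(x)+z)\in\Omega\qquad\text{whenever }x\in\Omega\text{ and }|z|\le1 .
\end{equation}
Cover $\bar\Omega$ by finitely many open sets $U_j$ of two kinds. Either
$U_j\subset\Omega$, and we put $e_j=0$; or $\Omega\cap U_j$ is the part of $U_j$
above the graph of a $\lambda_j$-Lipschitz function in rotated coordinates, and
$e_j$ is the upward vector of length $1+\lambda_j$. A step within $U_j$ in the
direction $e_j+z$ cannot leave $\Omega$. Let $w=\sum_j\theta_je_j$, where the
functions $0\le\theta_j\in C_c^\infty(U_j)$ sum to $1$ on $\bar\Omega$. The point
in \eqref{shift} is reached from $x$ by the successive steps
$h\theta_j(x)(e_j+z)$. For small $h$, uniformly in $x$ and $z$, this path stays
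in every $U_j$ with $\theta_j(x)\neq0$. This proves \eqref{shift}.

\emph{The layer.} Put
\[
T(x)=x+hw(x),\qquad R=1+\max_{\bar\Omega}|w|,\qquad
S=\{x\in\Omega:\dist(x,I)\le Rh\}.
\]
As $h\to0$, the sets $S$ decrease to the null set $I$. Fix $h$ so small that
$\vol(S)\le\varepsilon$. If $x\in\Omega\setminus S$, the segments from $x$ to the
points of the ball $B(T(x),h)$ lie in $\Omega$ by \eqref{shift}, and they are too
short to meet $I$. The ball is therefore on the same side of $I$ as $x$. So
$\phi(x)=0$ if $x\in\Omega_1$, and $\phi(x)\ge h$ if $x\in\Omega_2$. Hence
$p=\chi$ and $p_\bb=0$ on the open set $\Omega\setminus S$. On $S$ we have
$|\chi-p|\le J$.

\emph{The derivative.} The function $p$ is Lipschitz, so it is differentiable at
almost every $x\in\Omega$. Fix such a point. If $\phi(x)=0$ or $\phi(x)\ge h$,
then $p$ has an extremum at $x$, and $p_\bb(x)=0$. Otherwise $\phi$ is
differentiable at $x$. Let $y$ be a point of $\bar\Omega_1$ nearest to $T(x)$,
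and let $\nu=(T(x)-y)/\phi(x)$. The point $y$ is a boundary point of $\Omega_1$,
and it lies in $\Omega$ by \eqref{shift}. Thus $y\in I$, and $|x-y|\le Rh$.

The streamline $y(t)$ stays in $I\subset\Omega_1$, so $|T(x)-y(t)|$ has a minimum
at $t=0$. This gives $\nu\cdot\bb(y)=0$. Also, the function
$|T(\cdot)-y|-\phi$ is nonnegative and vanishes at $x$. This gives
$\nabla\phi(x)=DT(x)^{\top}\nu$. Consequently
\[
\phi_\bb(x)=\nu\cdot\big(\bb(x)-\bb(y)\big)+h\,\nu\cdot Dw(x)\bb(x).
\]
With $K=\Lambda R+\max_{\bar\Omega}|Dw\,\bb|$, we obtain $|\phi_\bb(x)|\le Kh$,
that is, $|p_\bb(x)|\le KJ$.
\end{proof}

\begin{theorem}\label{main}
Let $\varepsilon>0$ and $L\ge2$. Assume \textup{(H1)} or \textup{(H2)}, and let
$p$ be the corresponding transition function. Every LSNN approximation
$u_N\in\cM(L,n)$ satisfies
\begin{equation}\label{est1}
\gn{u-u_N}\le C\Big(|\alpha_1-\alpha_2|\sqrt\varepsilon
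+\inf_{v\in\cM(L,n)}\gn{\hat u+p-v}\Big).
\end{equation}
In addition, there is an integer $\hat n$ such that, for all $n\ge\hat n+L$ and
all $2\le\ell\le L$,
\begin{equation}\label{est2}
\gn{u-u_N}\le C\Big(|\alpha_1-\alpha_2|\sqrt\varepsilon
+\inf_{v\in\cM(\ell,n-\hat n)}\gn{\hat u-v}\Big).
\end{equation}
The constant $C=(M/\alpha)^{1/2}\big(1+\sqrt{A(1+K^2)}\big)$ does not depend on
$\varepsilon$, $L$, $\ell$, or $n$.
\end{theorem}

Theorem~4.4 of \cite{CCL} is the case (H1), with
$\ell=\lceil\log_2(d+1)\rceil+1$ in \eqref{est2}.

\begin{proof}
Let $C_0=\sqrt{A(1+K^2)}$. Squaring and integrating the bounds in \eqref{trans}
gives
\[
\gn{\chi-p}\le C_0J\sqrt\varepsilon .
\]
Since $u-v=(\chi-p)+(\hat u+p-v)$, estimate \eqref{est1} follows from
\eqref{cea}.

By Lemma~\ref{density}, there are an integer $m$ and a function $s\in\cM(2,m)$
with $\gn{p-s}\le J\sqrt\varepsilon$. Hence
\begin{equation}\label{shallow}
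\gn{\chi-s}\le(1+C_0)J\sqrt\varepsilon .
\end{equation}
Set $\hat n=m+2(L-2)$. For $v\in\cM(\ell,n-\hat n)$, Proposition~\ref{rules}
gives $s\in\cM(\ell,m+2(\ell-2))$ and then
\[
s+v\in\cM\big(\ell,\,n-2(L-\ell)\big)\subset\cM(L,n).
\]
Apply \eqref{cea} to $s+v$. Since $u-(s+v)=(\chi-s)+(\hat u-v)$, estimate
\eqref{est2} follows from \eqref{shallow}.
\end{proof}

\begin{remark}
The function \eqref{pdef} is in general not CPWL. If a CPWL function is wanted in
\eqref{est1} under (H2), then \eqref{shallow} shows that $s$ may replace $p$,
with the same constant.
\end{remark}

\begin{remark}
As in \cite[Theorem~4.4]{CCL}, the integer $\hat n$ may depend on $\varepsilon$,
and no bound on it is asserted. Theorem~\ref{main} is therefore consistent with
the experiments of \cite{CCL}, in which three layers are much more economical
than two.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Problems with curved interfaces}
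The parabolic, circular, cylindrical, and spherical interfaces in
\cite[Section~5]{CCL} come from the fields
\[
(1,2x),\qquad(-y,x),\qquad(-y,x,0),\qquad(-y-z,x,x),
\]
where $x,y,z$ now denote coordinates. These fields are affine, so (H2) holds.
Theorem~\ref{main} thus applies for every $\varepsilon>0$, with no layer to
construct or check. In the three problems whose solution is a step function, it
gives $\gn{u-u_N}\le C|\alpha_1-\alpha_2|\sqrt\varepsilon$ for all large $n$, at
any depth $L\ge2$.

\subsection{A problem with a merely continuous velocity field}
Some hypothesis such as (H1) or (H2) is needed. Let $\Omega=(-1,1)^2$, and let
$\eta\in C_c^\infty(\Omega)$ be nonnegative and equal to $1$ on an open
neighborhood $U$ of the origin. With $y^{1/3}$ the real cube root, take
\[
\bb=(1,-\eta\,y^{1/3}),\qquad \chi=\mathbf 1_{\{y>0\}},\qquad
\gamma=1+\max|\partial_y\eta|,\qquad f=\gamma\chi,\qquad g=\chi .
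\]
Then $\bb$ is continuous, $\gamma-\frac12\nabla\cdot\bb\ge1$ a.e., and the
interface $\{y=0\}$ is a streamline. The function $u=\chi$ solves \eqref{pde},
with $\hat u=0$.

Choose $\psi\in C_c^\infty(U)$ with $\int\psi(x,0)\,dx=1$, and define
\[
F(v)=\int_\Omega y^{-1/3}\,(\psi v_\bb+\psi_\bb v)\,dx\,dy .
\]
Since $y^{-1/3}\in L^2(\Omega)$, there is a constant $c$ with
$|F(v)|\le c\,\gn{v}$ on $V_\bb$. If $v$ is Lipschitz, the integrand equals
$y^{-1/3}\partial_x(\psi v)-\partial_y(\psi v)$, so $F(v)=0$. On the other hand,
\[
F(\chi)=\int_{\{y>0\}}\big(y^{-1/3}\partial_x\psi-\partial_y\psi\big)\,dx\,dy
=\int\psi(x,0)\,dx=1 .
\]
Thus $\gn{u-v}\ge1/c$ for every ReLU NN function $v$, whatever its depth and
width, and \eqref{est2} cannot hold as $\varepsilon\to0$. In particular, for a
merely continuous field, (H1) is a real assumption: it cannot always be arranged
by taking more hyperplanes.

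\begin{thebibliography}{99}\small

\bibitem{Arora} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee,
\emph{Understanding deep neural networks with rectified linear units},
International Conference on Learning Representations, 2018.

\bibitem{BG} P.~Bochev and M.~Gunzburger, \emph{Least-squares methods for
hyperbolic problems}, in Handbook of Numerical Analysis, vol.~17, Elsevier, 2016.

\bibitem{Bony} J.-M.~Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack et
unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques
d\'eg\'en\'er\'es}, Ann. Inst. Fourier, 19 (1969), pp.~277--304.

\bibitem{Brezis} H.~Brezis, \emph{On a characterization of flow-invariant sets},
Comm. Pure Appl. Math., 23 (1970), pp.~261--263.

\bibitem{Brunck} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff,
\emph{Two ReLU layers is all you need}, arXiv:2610.28587, 2026.

\bibitem{CCL21} Z.~Cai, J.~Chen, and M.~Liu, \emph{Least-squares ReLU neural
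network (LSNN) method for linear advection-reaction equation}, J. Comput. Phys.,
443 (2021), 110514.

\bibitem{CCL} Z.~Cai, J.~Choi, and M.~Liu, \emph{Least-squares neural network
(LSNN) method for linear advection-reaction equation: Discontinuity interface},
arXiv:2301.06156, 2023.

\bibitem{CCLjump} Z.~Cai, J.~Choi, and M.~Liu, \emph{Least-squares neural network
(LSNN) method for linear advection-reaction equation: Non-constant jumps},
arXiv:2306.07445, 2023.

\bibitem{CCLpc} Z.~Cai, J.~Choi, and M.~Liu, \emph{ReLU neural network
approximation to piecewise constant functions}, arXiv:2410.16506, 2024.

\bibitem{DMMO} H.~De~Sterck, T.~A.~Manteuffel, S.~F.~McCormick, and L.~Olson,
\emph{Least-squares finite element methods and algebraic multigrid solvers for
linear hyperbolic PDEs}, SIAM J. Sci. Comput., 26 (2004), pp.~31--54.

\bibitem{EG} A.~Ern and J.-L.~Guermond, \emph{Mollification in strongly Lipschitz
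domains with application to continuous and discrete De Rham complex},
arXiv:1509.01325, 2015.

\bibitem{Friedrichs} K.~O.~Friedrichs, \emph{The identity of weak and strong
extensions of differential operators}, Trans. Amer. Math. Soc., 55 (1944),
pp.~132--151.

\bibitem{GW} A.~R.~Gallant and H.~White, \emph{There exists a neural network that
does not make avoidable mistakes}, IEEE International Conference on Neural
Networks, 1988.

\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White, \emph{Universal
approximation of an unknown mapping and its derivatives using multilayer
feedforward networks}, Neural Networks, 3 (1990), pp.~551--560.

\bibitem{Jensen} M.~Jensen, \emph{Density and trace for graph spaces of
first-order linear operators}, Report 02/05, Oxford University Computing
Laboratory, 2002.

\bibitem{PR} T.~Pryer and N.~Rekatsinas, \emph{Residual minimisation for
transport-based optimal control}, arXiv:2610.02499, 2026.

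\bibitem{Tarela} J.~M.~Tarela and M.~V.~Mart\'inez, \emph{Region configurations
for realizability of lattice piecewise-linear models}, Math. Comput. Modelling,
30 (1999), pp.~17--27.

\bibitem{WangSun} S.~Wang and X.~Sun, \emph{Generalization of hinging
hyperplanes}, IEEE Trans. Inform. Theory, 51 (2005), pp.~4425--4431.

\bibitem{Zimmermann} J.~P.~Zimmermann, \emph{Two hidden layers suffice: The
caterpillar net}, arXiv:2610.26795, 2026.

\end{thebibliography}
\end{document}
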